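\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Uniformly Fast Simulation of Multivariate Exponential Conditionals Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu [Efficient simulation of a bivariate exponential conditionals distribution, arXiv:0909.4129] gave a rejection algorithm whose acceptance rate is bounded away from zero over all parameter values. We extend this guarantee to every dimension. Any integrable exponential conditionals density with $m$ terms in its exponent can be sampled exactly, with acceptance rate at least $1-\varepsilon$, in an expected number of real operations that is bounded by a polynomial in $m$ and $1/\varepsilon$. The bound includes the set-up and does not involve the coefficients, although its degree is high. In two dimensions we also give a short closed-form algorithm with a proven acceptance rate above 91\%.

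{\bf Keywords:} Exponential conditionals; exact simulation; linear programming; rejection algorithm.
\end{abstract}

\section{Introduction}
The bivariate exponential conditionals (BEC) distribution of Arnold and Strauss (1988) has density proportional to
\begin{equation}
e^{-(\beta x+\gamma y+\delta\beta\gamma xy)},\quad x>0,\quad y>0,
\label{bec}
\end{equation}
where $\beta,\gamma>0$ and $\delta\geq 0$. Its $d$-variate counterpart (see Arnold et al., 1999) has density proportional to
\begin{equation}
f(x)=\exp\Big(-\sum_{j=1}^m\lambda_jx^{\alpha_j}\Big),\quad x\in(0,\infty)^d.
\label{mec}
\end{equation}
Here $\lambda_j>0$, the $\alpha_j$ are distinct nonzero vectors in $\{0,1\}^d$, and $x^\alpha$ is the product of the coordinates of $x$ selected by $\alpha$. We assume only that $f$ is integrable, as it is when all $d$ linear terms are present. Each coordinate is then exponential given the others. With linear and pairwise terms only, (\ref{mec}) is the auto-exponential model of Besag (1974).

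We look for exact samplers whose cost stays bounded as the parameters vary. For (\ref{bec}), Yu (2009) constructed a rejection algorithm with a tuning constant $c>0$ and proved that its acceptance rate is at least $(e^c+c^{-1})^{-1}$ for all $\delta>0$. This bound is below $0.3$; the actual worst-case rate at $c=0.7$ is numerically about $0.716$. Since $\log X$ has a log-concave density, general univariate methods also apply. They reach rates near one after a table has been built for the given $\delta$ (H\"ormann et al., 2004). They avoid rejection altogether if a mode and the normalized density are supplied (Devroye, 2026), which here calls for the exponential integral.

All of these methods rest on an explicit univariate marginal, which (\ref{mec}) lacks in general. M{\o}ller (1999) treats pairwise models by coupling Gibbs samplers, but we know of no running time bound for that approach that is free of the parameters. Random walk methods for log-concave densities (Applegate and Kannan, 1991; Lov\'asz and Vempala, 2007) apply on the logarithmic scale. Their output is approximate, and their cost bounds depend on how elongated the density is, which varies without limit with the $\lambda_j$. Tropical sampling (Borinsky et al., 2022), designed for rational integrands, replaces a polynomial by its largest monomial, at the price of constants that depend on the coefficients.

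Section 2 gives a closed-form algorithm for (\ref{bec}) whose acceptance rate exceeds $0.913$, and exceeds Yu's for every $\delta>0$ and every $c$. Sections 3 and 4 contain the main result, Proposition \ref{main}: every integrable density (\ref{mec}) can be sampled exactly, with acceptance rate at least $1-\varepsilon$, at an expected cost bounded by a polynomial in $m$ and $1/\varepsilon$ alone. (Integrability forces $d\leq m$.) To our knowledge this is the first such bound for the family. The coefficients are removed from the cost by the change of variables in Section 3. Section 4 then combines a lattice walk in the style of Applegate and Kannan (1991) with a device of G\"obel et al.\ (2024) that makes its output exact.

Cost is measured as in Devroye (1986). Real numbers are stored exactly, and an arithmetic operation, a comparison, an exponential, a logarithm or a uniform variate counts as one operation. Section 2 also uses the tangent and its inverse.

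\section{A Bivariate Rejection Algorithm}
The coordinates in (\ref{bec}) are independent when $\delta=0$, so let $\delta>0$ and put $a=1/\delta$. After scaling to $\beta=1$, the variable $Y$ given $X$ is exponential with rate $\gamma(1+\delta X)$, and $X$ has unnormalized density $e^{-x}/(a+x)$, with area
$$I(a)=\int_0^\infty\frac{e^{-x}}{a+x}\,dx.$$
Yu (2009) bounds this density by $1/(a+x)$ for $x<c$ and by $e^{-x}/(a+c)$ for $x\geq c$. The resulting acceptance rate is
$$R_Y(\delta;\,c)=\frac{I(a)}{\log(1+c/a)+e^{-c}/(a+c)},$$
and $c=0$ gives the rate of the method of Arnold and Strauss (1988).

We work instead with $w=1-e^{-x}$, whose unnormalized density on $(0,1)$ is $1/(a-\log(1-w))$. Since
$$-\log(1-w)\geq\psi(w)=w+w^2/2,$$
the function $1/(a+\psi(w))$ is an envelope. It has a single piece and can be sampled by inversion. Indeed, the substitution $v=w/(2a+w)$ gives
$$\frac{dw}{a+\psi(w)}=\frac{2\,dv}{1-(1-2a)v^2},\quad 0<v<\frac1{1+2a}.$$
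The right side equals $2\,ds$ if $v=H(s)$, where $\omega=|1-2a|^{1/2}$ and
$$H(s)=\begin{cases}\tanh(\omega s)/\omega, & a<1/2,\\ s, & a=1/2,\\ \tan(\omega s)/\omega, & a>1/2.\end{cases}$$

\noindent
{\bf Algorithm A.}
\begin{description}
\item[Step 0.] Set $a=1/\delta$ and $s_0=H^{-1}(1/(1+2a))$, using the principal branch.
\item[Step 1.] Generate independent uniform$(0,1)$ variates $u_1,u_2$. Put $v=H(s_0u_1)$, $w=2av/(1-v)$ and $X=-\log(1-w)$.
\item[Step 2.] If $u_2(a+X)>a+w+w^2/2$, restart from Step 1.
\item[Step 3.] Generate a standard exponential $E$ and output $(X/\beta,\ E/[\gamma(1+\delta X)])$.
\end{description}

A trial takes two uniforms, against three for Yu's algorithm with $c>0$. The acceptance rate is
$$R_A(\delta)=\frac{I(a)}{J(a)},\qquad J(a)=\int_0^1\frac{dw}{a+\psi(w)}=2s_0.$$

\begin{proposition}
\label{biv}
For all $\delta>0$ and $c\geq0$ we have $R_A(\delta)>R_Y(\delta;\,c)$ and
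$$R_A(\delta)\geq\Big(\frac32-\log\frac32\Big)^{-1}>0.913.$$
\end{proposition}

{\it Proof.} The first claim follows from $\psi(w)>w$, the concavity of the logarithm, and $1-c\leq e^{-c}$:
$$J(a)<\log(1+1/a)\leq\log(1+c/a)+\frac{1-c}{a+c}\leq\log(1+c/a)+\frac{e^{-c}}{a+c}.$$
For the second, integrate the identity
$$-\frac{d}{dw}\,\frac{1-w}{a+\psi(w)}=\frac1{a+\psi(w)}+\frac{1-w^2}{(a+\psi(w))^2}$$
over $(0,1)$ and use $(a+\psi)^2\geq4a\psi$. With $\kappa=3/2-\log(3/2)$ this gives
$$J(a)-J'(a)=\frac1a+\int_0^1\frac{w^2\,dw}{(a+\psi(w))^2}\leq\frac1a\Big(1+\int_0^1\frac{w\,dw}{4+2w}\Big)=\frac\kappa a.$$
As this holds for every $a>0$,
$$J(a)=\int_0^\infty e^{-x}\{J(a+x)-J'(a+x)\}\,dx\leq\kappa I(a).\qed$$

Table 1 compares the rates numerically. Its first two rows are taken from Yu (2009).

\begin{table}[ht]
\caption{Algorithm A and the earlier envelopes: probability that a trial is accepted.}
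\begin{center}
\begin{tabular}{l|ccccccccc}
\hline
$\delta$ & 0.1 & 0.2 & 0.5 & 1 & 2 & 5 & 10 & 20 & 100\\
\hline
$R_Y(\delta;\,0)$ & .916 & .852 & .723 & .596 & .461 & .299 & .201 & .130 & .041\\
$R_Y(\delta;\,0.7)$ & .803 & .781 & .747 & .725 & .716 & .726 & .746 & .770 & .822\\
$R_A(\delta)$ & .975 & .960 & .938 & .927 & .923 & .928 & .936 & .945 & .961\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{A Change of Variables}
We turn to (\ref{mec}). Write $\one$ for the vector of ones, $\|z\|=\max_i|z_i|$, and
$$\ell_j(t)=\alpha_j\cdot t+\log\lambda_j.$$
The vector $t=(\log x_1,\ldots,\log x_d)$ has unnormalized density $\exp(\one\cdot t-\sum_je^{\ell_j(t)})$. A positive integrable function cannot be nondecreasing in a fixed direction everywhere, so
\begin{equation}
\one\cdot y\geq0\ \mbox{ and }\ \alpha_j\cdot y\leq0\ \mbox{ for all }j\quad\Longrightarrow\quad y=0.
\label{rec}
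\end{equation}
In particular the $\alpha_j$ span $\mathbb R^d$, and $d\leq m<2^d$.

The term $e^{\ell_j(t)}$ acts much like a constraint $\ell_j(t)\leq0$. This suggests locating the density by the linear program
\begin{equation}
\mbox{maximize }\ \one\cdot t\quad\mbox{subject to }\ \ell_j(t)\leq0,\quad j=1,\ldots,m.
\label{lp}
\end{equation}
It is feasible (take all $t_i$ very negative), and by (\ref{rec}) it has an optimal solution $t^*$. The density of $t$ is proportional to $e^{-V(t)}$, where
\begin{equation}
V(t)=\one\cdot(t^*-t)+\sum_je^{\ell_j(t)}.
\label{V}
\end{equation}
To describe its shape, put $h=1+\log m$, $t^0=t^*-2h\one$, and
$$K=\{y:\ \one\cdot y\geq-dh,\ \ \ell_j(t^0+y)\leq-h\mbox{ for all }j\}.$$
Since $\ell_j(t^0)\leq-2h$, the origin is interior to $K$. By (\ref{rec}), $K$ is compact.

In both (\ref{lp}) and $K$, the coefficients $\lambda_j$ affect only the right-hand sides. We may therefore use the following theorem of Vavasis and Ye (1996), a real-number version of a result of Tardos (1986). {\it If a solvable linear program has a constraint matrix with entries in $\{0,\pm1\}$, then optimal primal and dual solutions can be found in a number of operations polynomial in the dimensions of the matrix, whatever the real objective and right-hand side.}

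Steps 2 and 3 below inscribe a large simplex in $K$. The construction goes back to Lenstra (1983), and in this form it is the barycentric spanner of Awerbuch and Kleinberg (2008).

\medskip
\noindent
{\bf Algorithm B.}
\begin{description}
\item[Step 1.] Solve (\ref{lp}), and form $t^0$ and $K$.
\item[Step 2.] For $i=1,\ldots,d$, choose $b_i\neq0$ orthogonal to $y_1,\ldots,y_{i-1}$, and let $y_i$ maximize $|b_i\cdot y|$ over $K$. Let $G$ be the matrix with columns $y_1,\ldots,y_d$.
\item[Step 3.] While $|(G^{-1}y)_i|>2$ for some $y\in K$ and some $i$, replace column $i$ of $G$ by $y$.
\item[Step 4.] Output the affine map $t(z)=t^0+G(\one+z)/(2d)$.
\end{description}

The new variable $z$ has unnormalized density $e^{-W(z)}$, where $W(z)=V(t(z))$ is convex. The next result bounds $W$ from both sides without reference to the $\lambda_j$.

\begin{proposition}
\label{round}
If (\ref{mec}) is integrable, then the number of operations in Algorithm B is bounded by a polynomial in $m$ alone. The matrix $G$ is invertible, $W\geq0$, and
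\begin{equation}
W(z)\leq M\ \mbox{ for }\|z\|\leq1,\qquad W(z)\geq M(\|z\|/\rho-1)\ \mbox{ for all }z,
\label{sand}
\end{equation}
with $M=4d(1+\log m)$ and $\rho=16d$.
\end{proposition}

{\it Proof.} Because $K$ has interior points, each $b_i$ can be scaled so that $b_i\cdot y_i=1$. Let $B$ have rows $b_i$. At the end of Step 2, $BG$ is triangular with unit diagonal, so $G$ is invertible. If $G'$ is any matrix with columns in $K$, the entries of $BG'$ lie in $[-1,1]$, and Hadamard's inequality gives $|\det G'|\leq d^{d/2}|\det G|$. By Cramer's rule each replacement in Step 3 more than doubles $|\det G|$. There are thus at most $(d/2)\log_2d$ replacements, and each test of the loop condition takes $2d$ linear programs over $K$. The operation count now follows from the theorem of Vavasis and Ye.

By duality there are $\mu_j\geq0$ with $\sum_j\mu_j\alpha_j=\one$ and $\mu_j\ell_j(t^*)=0$. Each $\alpha_j$ has an entry equal to one, so $\mu_j\leq1$. Also $\sum_j\mu_j\ell_j(t)=\one\cdot(t-t^*)$. Since $\mu u\leq e^u/2$ for all real $u$ and $0\leq\mu\leq1$,
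\begin{equation}
V(t)=\sum_j\big\{e^{\ell_j(t)}-\mu_j\ell_j(t)\big\}\geq\frac12\sum_je^{\ell_j(t)}\geq0.
\label{dual}
\end{equation}

For $y\in K$, (\ref{V}) gives $V(t^0+y)\leq3dh+me^{-h}\leq M$. If $\|z\|\leq1$, then $G(\one+z)/(2d)$ is a convex combination of the origin and the columns of $G$, and so lies in $K$. This proves the first part of (\ref{sand}).

Next we show that, for $r>0$,
\begin{equation}
y\notin rK\quad\Longrightarrow\quad V(t^0+y)\geq dh(r-3).
\label{grow}
\end{equation}
We may assume $r>3$. The point $y/r$ violates a constraint of $K$. If $\one\cdot y<-rdh$, then (\ref{V}) gives $V(t^0+y)\geq rdh$. Otherwise $\alpha_j\cdot y>-r(h+\ell_j(t^0))$ for some $j$, whence
$$\ell_j(t^0+y)>-rh-(r-1)\ell_j(t^0)\geq(r-2)h.$$
Since $e^h=em\geq2d$, (\ref{dual}) then gives $V(t^0+y)\geq\frac12e^he^{(r-3)h}\geq dh(r-3)$.

When Step 3 ends, $\|G^{-1}y\|\leq2$ on $K$. Hence $G(\one+z)/(2d)\notin rK$ whenever $0<r<(\|z\|-1)/(4d)$. By (\ref{grow}) and $W\geq0$,
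$$W(z)\geq dh\Big(\frac{\|z\|-1}{4d}-3\Big)\geq4dh\Big(\frac{\|z\|}{16d}-1\Big).\qed$$

Proposition \ref{round} already yields a bound of Yu's type in every dimension. The envelope $e^{M-M\|z\|/\rho}$ has integral $e^Md!\,(2\rho/M)^d$, while $\int e^{-W}\geq2^de^{-M}$. Its acceptance rate is therefore at least $e^{-2M}(M/\rho)^d/d!$ for all values of the coefficients. This bound decays rapidly with $d$, so a finer envelope is needed.

\section{A Multivariate Rejection Algorithm}
Let $W:\mathbb R^d\to[0,\infty)$ be convex and satisfy (\ref{sand}) for some $M\geq d$ and $\rho\geq1$. Fix $0<\varepsilon\leq1/2$ and put
$$\eta=\frac\varepsilon7,\quad L=M+\frac M\eta,\quad\tau=\frac\eta L,\quad N=\Big\lceil\frac{2\rho}\tau\Big(2+\log\frac{4\rho}{\eta\tau}\Big)\Big\rceil.$$
Let $\Omega=\tau\{-N,\ldots,N\}^d$, a grid of $n=(2N+1)^d$ points, and let $Q_\xi$ be the cube of side $\tau$ centered at $\xi\in\Omega$.

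Condition (\ref{sand}) does not limit the slope of $W$, so $e^{-W}$ need not be nearly constant on these cubes. We therefore flatten $W$ first. Define
$$\phi(z,s)=(1+s)W\Big(\frac z{1+s}\Big)+\frac{Ms}\eta,\qquad U(\xi)=\min_{k=0,1,2,\ldots}\phi(\xi,k\tau).$$
Our envelope is the mixture
$$g(z)=\sum_{\xi\in\Omega}e^{2\eta-U(\xi)}1_{Q_\xi}(z)+\eta\tau^de^{2\eta-U(0)}g_0(z),$$
where $g_0(z)=(4\rho)^{-d}\exp\{-\sum_i|z_i|/(2\rho)\}$ is a product of Laplace densities.

We group the last component with the central cube. The mixture weights are then proportional to
$$p(0)=(1+\eta)e^{-U(0)},\qquad p(\xi)=e^{-U(\xi)}\quad(\xi\neq0).$$
Let $\pi$ be $p$ normalized. There are too many weights to list, so a component is chosen by a Metropolis walk on $\Omega$. From $\xi$ the walk moves to each adjacent grid point $\xi'$ with probability $(4d)^{-1}\min\{1,p(\xi')/p(\xi)\}$, and otherwise stays. Let $q$ be its distribution after
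$$T=\lceil600\,d^3N^2(N+2\log n)\rceil$$
steps from the origin. Step 2 below, which corrects $q$ to $\pi$, is the second reduction of G\"obel et al.\ (2024).

\medskip
\noindent
{\bf Algorithm C.}
\begin{description}
\item[Step 1.] Run the walk for $T$ steps from the origin, ending at $\xi$. Generate independent uniform$(0,1)$ variates $u_1,u_2$.
\item[Step 2.] If $u_1\leq1-2/n$, proceed to Step 3. Otherwise calculate $\pi(\xi)$ and $q(\xi)$ exactly, and restart from Step 1 if $u_1>(1-1/n)\pi(\xi)/q(\xi)$.
\item[Step 3.] Draw $z$ uniformly from $Q_\xi$. If $\xi=0$, then with probability $\eta/(1+\eta)$ replace $z$ by a draw from $g_0$.
\item[Step 4.] Output $z$ if $u_2\leq e^{-W(z)}/g(z)$, and restart from Step 1 if not.
\end{description}

\begin{proposition}
\label{samp}
Under the assumptions of this section, $g\geq e^{-W}$ and $\int e^{-W}/\int g\geq1-\varepsilon$. The output of Algorithm C has density proportional to $e^{-W}$. If $W$ can be evaluated in at most $C$ operations, with $C\geq d$, then the expected number of operations is
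$$O\big(Cd^3(M\rho)^3\varepsilon^{-6}\log^5(M\rho/\varepsilon)\big),$$
with an absolute implied constant.
\end{proposition}

{\it Proof.} We first study $\widetilde W(z)=\min_{s\geq0}\phi(z,s)$. The perspective of a convex function is convex, so $\phi$ is jointly convex. Thus $\widetilde W$ is convex, and $0\leq\widetilde W\leq W$. For $r>0$, the point $(z+y)/(1+s+r)$ is a convex combination of $z/(1+s)$ and $y/r$, with weights proportional to $1+s$ and $r$. Hence (\ref{sand}) gives
\begin{equation}
\phi(z+y,s+r)\leq\phi(z,s)+Lr\quad\mbox{whenever }\|y\|\leq r.
\label{lip}
\end{equation}
It follows that $|\widetilde W(z+y)-\widetilde W(z)|\leq L\|y\|$. Taking $y=0$ shows that $0\leq U(\xi)-\widetilde W(\xi)\leq L\tau=\eta$. Therefore
\begin{equation}
|U(\xi)-\widetilde W(z)|\leq2\eta,\quad z\in Q_\xi.
\label{close}
\end{equation}
Applying (\ref{lip}) with $y=0$ at the minimizing $s$ also gives $\int_0^\infty e^{-\phi(z,s)}ds\geq e^{-\widetilde W(z)}/L$. On the other hand, since $W\geq0$,
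$$\int e^{-\phi(z,s)}dz\leq e^{-Ms/\eta}(1+s)^d\int e^{-W}\leq e^{-(M/\eta-M)s}\int e^{-W}.$$
Integration over $s$ now yields
\begin{equation}
\int e^{-\widetilde W}\leq\frac{1+\eta}{1-\eta}\int e^{-W}.
\label{mass}
\end{equation}

{\it The envelope.} On the cubes, $g\geq e^{-\widetilde W}\geq e^{-W}$ by (\ref{close}). Off the cubes $\|z\|\geq N\tau$, so (\ref{sand}) and $M\geq d$ give
$$W(z)\geq\frac{M\|z\|}{2\rho}+\frac{MN\tau}{2\rho}-M\geq\frac{\sum_i|z_i|}{2\rho}+M+d\log\frac{4\rho}{\eta\tau}.$$
Since $U(0)\leq M$, we get $e^{-W(z)}\leq\eta\tau^de^{-M}g_0(z)\leq g(z)$ there as well. By (\ref{close}), $\int g\leq(1+\eta)e^{4\eta}\int e^{-\widetilde W}$. With (\ref{mass}) this shows
$$\frac{\int e^{-W}}{\int g}\geq(1-\eta)e^{-6\eta}\geq1-7\eta=1-\varepsilon.$$

{\it The walk.} We use the isoperimetric inequality of Lov\'asz and Simonovits (1993). It states that if $F$ is log-concave on a convex body of Euclidean diameter $D$, and the body is partitioned into measurable sets $K_1,K_2,K_3$ with $K_1$ and $K_2$ at distance at least $r$, then
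$$\int_{K_3}F\geq\frac{2r}D\min\Big\{\int_{K_1}F,\ \int_{K_2}F\Big\}.$$
Take $F=e^{-\widetilde W}$ on the union of the cubes, for which $D\leq3N\tau\sqrt d$. By (\ref{close}), $F/p(\xi)$ lies between $e^{-1/2}$ and $e^{1/2}$ on the closed cube $Q_\xi$.

Let $E\subset\Omega$ satisfy $0<\pi(E)\leq1/2$. Let $K_3$ consist of the points within distance $r/2$ of a face shared by a cube of $E$ and a cube of $\Omega\setminus E$, and let $K_1,K_2$ be what remains of the two groups of cubes. Dividing by $r$ and letting $r\to0$, we obtain
$$e^{1/2}\tau^{d-1}\sum\min\{p(\xi),p(\xi')\}\geq\frac2De^{-1/2}\tau^d\sum_{\xi\in E}p(\xi),$$
where the sum on the left runs over adjacent pairs $\xi\in E$, $\xi'\notin E$. The conductance $\Phi$ is the minimum over such $E$ of the probability that the stationary walk leaves $E$ in one step, given that it starts in $E$. The last display shows that $\Phi\geq1/(6eNd^{3/2})$.

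Since $N\geq4/\tau\geq196M$, we have
\begin{equation}
0\leq U(\xi)\leq M+LN\tau+\eta\leq N/2,
\label{range}
\end{equation}
and so $\min\pi\geq e^{-N}/n$. For a reversible chain with holding probabilities at least $1/2$, Sinclair and Jerrum (1989) prove that the distribution $q$ after $T$ steps satisfies $|q(\xi)/\pi(\xi)-1|\leq(1-\Phi^2/2)^T/\min\pi$. As $72e^2<600$, our choice of $T$ gives
$$|q(\xi)/\pi(\xi)-1|\leq1/n,\quad\xi\in\Omega.$$

{\it Exactness.} The ratio $(1-1/n)\pi(\xi)/q(\xi)$ consequently lies in $[1-2/n,\,1]$, so it is exactly the probability that $\xi$ survives Step 2. A trial therefore reaches Step 3 with the value $\xi$ with probability $(1-1/n)\pi(\xi)$. Given that it reaches Step 3, $z$ has density proportional to $g$, and Step 4 is ordinary rejection.

{\it Cost.} The sequence $\phi(\xi,k\tau)$ is convex in $k$ and is at least $k\eta/2$. By (\ref{range}) its minimum occurs at some $k\leq N/\eta\leq N^2$. Bisection on the sign of its differences finds $U(\xi)$ in $O(C\log N)$ operations. Steps 1, 3 and 4 thus cost $O(TC\log N)$.

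The exact calculation in Step 2 lists the $n$ weights and applies the transition matrix $T$ times. This matrix has at most $2d+1$ nonzero entries per row, so the cost is $O(nC\log N+ndT)$. It is incurred with probability $2/n$, and so the expected cost of a trial is still $O(TC\log N)$. Trials are independent and succeed with probability at least $(1-1/n)(1-\varepsilon)\geq1/3$. Finally,
$$T=O(d^3N^3\log N),\qquad N=O\big(M\rho\varepsilon^{-2}\log(M\rho/\varepsilon)\big).\qed$$

\medskip
Combining the two algorithms gives the main result.

\begin{proposition}
\label{main}
Let (\ref{mec}) be integrable and let $0<\varepsilon\leq1/2$. Run Algorithm B once, generate $z$ by Algorithm C, and set $X_i=e^{t_i(z)}$ for $i=1,\ldots,d$. Then $X$ has density exactly proportional to (\ref{mec}), and the envelope has acceptance rate at least $1-\varepsilon$. The cost of the set-up is bounded by a polynomial in $m$, and the expected cost of each sample is
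$$O\big(m\,d^{10}(1+\log m)^3\,\varepsilon^{-6}\log^5(d/\varepsilon)\big).$$
Neither bound depends on $\lambda_1,\ldots,\lambda_m$.
\end{proposition}

{\it Proof.} By Proposition \ref{round}, Proposition \ref{samp} applies with $M\rho=64d^2(1+\log m)$. One evaluation of $W$ takes $O(md)$ operations, and $\log m<d$. \qed

\medskip
A small change in $K$ covers gamma conditionals as well. Their shape parameters may be arbitrarily close to zero.

\begin{proposition}
Let $S\geq1$ and $0<s_i\leq S$ for $i=1,\ldots,d$. If $f(x)\prod_ix_i^{s_i-1}$ is integrable, with $f$ of the form (\ref{mec}), then the corresponding distribution can be sampled exactly at an expected cost, set-up included, bounded by a polynomial in $m$ and $S$ alone.
\end{proposition}

{\it Proof.} Replace $\lambda_j$ by $\lambda_j/S$ in $\ell_j$, and replace $\one$ by $\sigma=(s_1,\ldots,s_d)/S$ in (\ref{rec}), (\ref{lp}) and (\ref{V}). The density of $t$ is proportional to $e^{-SV}$. The dual solution satisfies $\sum_j\mu_j\alpha_j=\sigma$, so again $0\leq\mu_j\leq1$, and (\ref{dual}) holds with nonnegative summands. Keep $t^0=t^*-2h\one$, and replace the first constraint of $K$ by
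$$\alpha_j\cdot y\geq-\frac{dh}{m\mu_j}\quad\mbox{for each $j$ with }\mu_j>0.$$
The constraint matrix still has entries in $\{0,\pm1\}$, and the origin is still interior. The new constraints imply $\sigma\cdot y\geq-dh$, so $K$ is compact and $V(t^0+y)\leq4dh$ on $K$.

If $y/r$ violates the $j$th new constraint, then (\ref{dual}) and $\ell_j(t^0)<0$ give
$$V(t^0+y)\geq-\mu_j\ell_j(t^0+y)\geq rdh/m.$$
Thus (\ref{grow}) holds with $dh/m$ in place of $dh$. The rest of the proof of Proposition \ref{round} shows that $W(z)=SV(t(z))$ satisfies (\ref{sand}) with $M=4Sdh$ and $\rho=16dm$. Apply Proposition \ref{samp} with $\varepsilon=1/2$. \qed

\medskip
For the BEC distribution itself, Algorithm A is the one to use. Algorithm C is a complexity result and is not meant for routine computation: its polynomial has high degree, and the exact calculation in Step 2, though rarely reached, needs time and storage exponential in $d$. Algorithm B can be used separately, as a preconditioner for any sampler of log-concave densities.

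\end{document}
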